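\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Scrambling of a Smooth Wigner Hamiltonian\\ in Operator Norm and at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find sharp limits, in time and in temperature, on the large-$N$ theory of scrambling by a random Hamiltonian. The Hamiltonian is an $N\times N$ complex Wigner matrix. Its entries are subgaussian, with a smooth positive density whose logarithmic derivative has all moments. For bounded deterministic observables, we prove that thermal out-of-time-ordered correlation functions of any fixed order take their planar values, up to an additive $o(1)$, simultaneously at all temperatures including zero and at all times up to $e^{o(N)}$. For strongly convergent observables, such as few-qubit operators, the planar limit also gives the operator norm of every polynomial in the evolved observables over the same times. Both statements fail by time $e^{cN}$, for every $c>0$. A formula that uses the true spectrum remains correct on the entire time axis if the inverse temperature is $o(N^{2/3})$, and this threshold is also sharp. The proofs rest on an approximate symmetry: up to a small error in operator norm, the law of the eigenbasis is invariant under random rotations inside narrow energy windows.
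\end{abstract}
\maketitle

A random matrix is the simplest model of a Hamiltonian that scrambles quantum information. The usual diagnostic is the out-of-time-ordered commutator (OTOC)
\begin{equation}
C_\beta(t)=\tfrac12\Tr\big(\rho_\beta\,|[V(t),W]|^2\big),\qquad
\rho_\beta=\frac{e^{-\beta H}}{\Tr e^{-\beta H}},
\end{equation}
where $V(t)=U_tVU_{-t}$ and $U_t=e^{-iHt}$. If the thermal state is replaced by an arbitrary one, the largest possible value is $\frac12\|[V(t),W]\|^2$.

Vijay and Vishwanath \cite{VV} computed $C_\beta(t)$ for the Gaussian unitary ensemble (GUE) by summing planar diagrams, extending an infinite-temperature calculation of Cotler, Hunter-Jones, Liu and Yoshida \cite{CHLY}. They send the dimension $N$ to infinity at fixed $t$ and $\beta$, and take the late-time and zero-temperature limits afterwards. They expect the result to apply for $t\ll N$, and they extend its qualitative features to other unitarily invariant ensembles. Higher correlation functions of invariant ensembles are described by free probability \cite{FKP}.

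Without unitary invariance, rigorous results have been obtained for Wigner matrices \cite{CES1,CES2,PS,CEH}. The closest is that of Cipolloni, Erd\H{o}s and Henheik \cite{CEH}, who treat the thermal OTOC for $\beta\ll\log N$ with an error that vanishes for $t\le N^{1/4-\epsilon}$. Corollary 2.7 of Ref.~\cite{CES2} reaches $t\le N^{1/2-\epsilon}$ for four traceless observables. Operator norms are the subject of strong convergence, which is known for Gaussian \cite{HT,Male}, Haar \cite{CM} and Wigner \cite{BC} matrices. The Wigner theorem concerns fixed polynomials in $H$, and so describes bounded times.

In this paper we consider complex Wigner matrices with a smooth entry distribution. We show that the planar limit is correct in operator norm for all times up to $e^{o(N)}$, far beyond the inverse level spacing. Over the same times it gives the thermal correlation functions uniformly in $\beta\in[0,\infty]$. At exponentially late times, recurrences invalidate both statements. We show that the spectrum alone accounts for these recurrences, for all time, when $\beta=o(N^{2/3})$, and that it does not at lower temperatures.

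Our main tool is a rigorous form, in operator norm, of the local rotational invariance that underlies the eigenstate thermalization hypothesis \cite{Deutsch,FK}. We combine it with concentration and a net argument, of the kind used for Haar unitaries by Jekel and Kunnawalkam Elayavalli \cite{JKE}. We control the eigenvalues by relative entropy, in the spirit of Ref.~\cite{ESY}.

The results have two limitations. Discrete entry distributions are not covered. Also, the errors are additive and come with no rate, so they do not resolve a power-law tail once it is itself $o(1)$. In their shorter time windows, Refs.~\cite{CES2,CEH} need no smoothness and give rates.

\section{Scrambling of a Wigner Hamiltonian at Any Temperature}

Let $E_\mu$ run over the $N^2$ Hermitian matrices $e_{aa}$, $(e_{ab}+e_{ba})/\sqrt2$ and $i(e_{ab}-e_{ba})/\sqrt2$, with $a<b$. We take
\begin{equation}\label{eq:H}
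H=N^{-1/2}\sum_\mu x_\mu E_\mu ,
\end{equation}
where the $x_\mu$ are independent copies of a fixed real variable $x$ with mean $0$ and variance $1$. We assume throughout that $x$ has a density $e^{-v}$ such that
\begin{equation}\label{eq:smooth}
v\in C^\infty(\mathbb R),\qquad \E e^{cx^2}<\infty\ \text{ for some }c>0,\qquad \E|v'(x)|^q<\infty\ \text{ for all }q\ge1 .
\end{equation}
Examples are the GUE and, after normalization, any bounded variable plus an arbitrarily small independent Gaussian.

We write $\tr=N^{-1}\Tr$. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator norm and the unnormalized trace and Hilbert--Schmidt norms. The eigenvalues are $\lambda_1<\dots<\lambda_N$, and $\rho_\infty$ projects onto the ground state. The semicircle density and its Fourier transform are
\[
\varrho(x)=\frac{\sqrt{(4-x^2)_+}}{2\pi},\qquad \varphi(t)=\int e^{-itx}\varrho(x)\,dx=\frac{J_1(2t)}{t}.
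\]
Limits of random quantities are in probability unless stated otherwise.

\subsection{Correlation Functions in the Large-$N$ Limit}

For deterministic observables with $\|A_j\|\le1$, define
\begin{equation}
G_\beta(t_1,\dots,t_k)=\Tr\big[\rho_\beta A_1(t_1)\cdots A_k(t_k)\big]=\tr(F_1A_1\cdots F_kA_k),
\end{equation}
where $F_1=N\rho_\beta U_{t_1-t_k}$ and $F_j=U_{t_j-t_{j-1}}$ for $j\ge2$. If the $F_j$ were free from the $A_j$, this trace would equal \cite{NS}
\begin{equation}\label{eq:M}
\mathcal M(F;A)=\sum_{\pi\in NC(k)}\kappa_\pi[F_1,\dots,F_k]\ \tr_{K(\pi)}[A_1,\dots,A_k].
\end{equation}
The sum is over non-crossing partitions, $\kappa_\pi$ is a product of free cumulants with respect to $\tr$, and $K(\pi)$ is the Kreweras complement.

We call $G^{\rm sp}_\beta=\mathcal M(F;A)$ the \emph{spectral value}. It depends on $H$ only through
\[
z_\beta(t)=\Tr(\rho_\beta U_t),\qquad z(t)=z_0(t).
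\]
More precisely, it is a finite linear combination, with bounded coefficients, of products
\begin{equation}\label{eq:products}
z_\beta(u_1)z(u_2)\cdots z(u_l),\qquad u_1+\dots+u_l=0,
\end{equation}
where each $u_i$ is a sum of some of the time increments in the $F_j$. The \emph{planar value} $G_\beta^{\rm pl}$ is the deterministic quantity obtained on replacing $z$ by $\varphi$ and $z_\beta$ by
\[
\varphi_\beta(t)=\varphi(t-i\beta)/\varphi(i\beta),\qquad \varphi_\infty(t)=e^{2it}.
\]

For example, let $V,W$ be Hermitian and traceless, and put $\mathcal F_\beta(t)=\Tr[\rho_\beta V(t)WV(t)W]$. Only those $K(\pi)$ with no singletons contribute to $\mathcal F_\beta^{\rm sp}$. With $z=z(t)$, Eq.~\eqref{eq:M} gives
\begin{align}
\mathcal F^{\rm sp}_\beta(t)&=\big[\tr(VWVW)-2(\tr VW)^2\big]z_\beta(t)\,z\bar z^2
+(\tr VW)^2\big[z_\beta(2t)\,\bar z^2+z_\beta(t)\,z\,\overline{z(2t)}\big],\label{eq:F}\\
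C^{\rm sp}_\beta(t)&=\tr(V^2)\tr(W^2)\,(1-|z|^2)+\tr(V^2W^2)\,|z|^2-\mathrm{Re}\,\mathcal F_\beta^{\rm sp}(t).\label{eq:C}
\end{align}

To describe norms we use strong convergence. A finite family $A$ \emph{converges strongly} to a family $a$ in a $C^*$-algebra with a faithful tracial state $\phi$ if $\tr p(A)\to\phi(p(a))$ and $\|p(A)\|\to\|p(a)\|$ for every $*$-polynomial $p$. This is automatic for fixed operators on a fixed number of qubits. By a \emph{Pauli pair} we mean Pauli matrices $V,W$ on two different qubits. In statements about them, $N$ is a multiple of $4$.

\begin{theorem}[Operator norm]\label{thm:norm}
Let $H$ satisfy \eqref{eq:H} and \eqref{eq:smooth}. Let the deterministic family $A$ converge strongly to $a$, and let $s$ be a standard semicircular element free from $a$. If $T_N\ge1$ and $\log T_N=o(N)$, then for every $*$-polynomial $p$,
\[
\sup_{|t_1|,\dots,|t_k|\le T_N}\Big|\,\|p(H,U_{t_1},\dots,U_{t_k},A)\|-\|p(s,e^{-ist_1},\dots,e^{-ist_k},a)\|\,\Big|\to0 .
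\]
If $T_N\ge e^{cN}$ with $c>0$, this fails for some $p$, with $k=1$ and $A$ a Pauli matrix.
\end{theorem}

\begin{theorem}[All temperatures]\label{thm:temp}
Let $H$ satisfy \eqref{eq:H} and \eqref{eq:smooth}. Fix $k$, and let the $A_j$ be deterministic with $\|A_j\|\le1$. If $T_N\ge1$ and $\log T_N=o(N)$, then
\[
\sup_{0\le\beta\le\infty}\ \sup_{|t_1|,\dots,|t_k|\le T_N}|G_\beta-G_\beta^{\rm pl}|\to0 .
\]
If $T_N\ge e^{cN}$ with $c>0$, this fails for the OTOC of a Pauli pair at $\beta=0$.
\end{theorem}

\begin{theorem}[All times]\label{thm:time}
Let $H$, $k$ and $A_j$ be as in Theorem~\ref{thm:temp}. If $\beta_N=o(N^{2/3})$, then
\[
\sup_{0\le\beta\le\beta_N}\ \sup_{t_1,\dots,t_k\in\mathbb R}|G_\beta-G_\beta^{\rm sp}|\to0 .
\]
If $\beta_N\ge cN^{2/3}$ with $c>0$, then for a Pauli pair
\[
\liminf_{N\to\infty}\ \E\sup_{t\in\mathbb R}|\mathcal F_{\beta_N}(t)-\mathcal F^{\rm sp}_{\beta_N}(t)|>0 .
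\]
\end{theorem}

The convergence statements are proved in Appendices~\ref{app:thermal} and \ref{app:norm}, using the symmetry of Sec.~\ref{sec:sym}. The converses are proved in Sec.~\ref{sec:break}.

\subsection{Comparison with the GUE Calculation}

For commuting $V,W$ with $\tr VW=0$, the planar form of Eq.~\eqref{eq:C} is the formula of Ref.~\cite{VV}, in units where $J=1$. Theorem~\ref{thm:temp} shows that the limits $N\to\infty$ and $\beta\to\infty$ may be taken in any order. For instance, the ground-state OTOC of a Pauli pair is $1-\varphi(t)^3\cos2t+o(1)$, uniformly for $|t|\le e^{o(N)}$.

The term proportional to $(\tr VW)^2$ differs from the one printed in Ref.~\cite{VV}. At $\beta=0$ we find the covariance $\varphi(2t)-\varphi(t)^2=-t^2+\frac{11}{12}t^4+\cdots$ in place of their function $F(it,it)=-t^2+\frac76t^4+\cdots$. This covariance already appears in Ref.~\cite{CEH}.

\section{Scrambling from an Approximate Symmetry}\label{sec:sym}

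Write $H=O\Lambda O^*$, where $\Lambda=\mathrm{diag}(\lambda_i)$ and the columns of $O$ carry independent uniform phases. Divide the indices into $m$ consecutive blocks whose sizes $n_\alpha$ differ by at most one. Let $P_\alpha$ be the coordinate projection onto block $\alpha$, and let $\Pi_\alpha=OP_\alpha O^*$ be the corresponding spectral projection. As $N\to\infty$, the eigenvalues of the block fill an interval $I_\alpha$ of semicircle mass $1/m$ and length at most $Cm^{-2/3}$. Let $\mathbb G=\prod_\alpha U(n_\alpha)$ be the group of block-diagonal unitaries.

\begin{proposition}\label{prop:couple}
Fix $\epsilon>0$. For every sufficiently large $m$, and then for all sufficiently large $N$, there are random matrices $\Lambda,O,O',R$ with the following properties. Both $(\Lambda,O)$ and $(\Lambda,O')$ are distributed as the spectral data of $H$. The matrix $R$ is Haar distributed on $\mathbb G$ and independent of $(\Lambda,O)$. Finally,
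\[
\E\|O'-OR\|\le\epsilon .
\]
\end{proposition}

The two eigenbases come with exactly the same eigenvalues. Replacing $O'$ by $OR$ therefore changes $U_t$ by at most $2\|O'-OR\|$, however large $t$ is.

\begin{proof}
Facts (F1)--(F7) and the compression bound \eqref{eq:compress} are stated in Appendix~\ref{app:facts}. Put
\begin{equation}
y_\mu=v'(x_\mu)-x_\mu,\qquad X=N^{-1/2}\sum_\mu y_\mu E_\mu .
\end{equation}
Integration by parts gives $\E y_\mu=\E x_\mu y_\mu=0$. The law of $H$ has a smooth density $e^{-\Psi(H)}$ with respect to the GUE, and
\begin{equation}\label{eq:score}
d\Psi=N\Tr(X\,dH).
\end{equation}
Given $\Lambda$, the density of $O$ with respect to Haar measure is proportional to $e^{-\Psi(O\Lambda O^*)}$.

Choose a continuous $0\le g\le1$ that equals $1$ near $I_\alpha$ and whose support has semicircle mass at most $2/m$. With probability tending to one, $\Pi_\alpha=\Pi_\alpha g(H)$. Hence (F2) and \eqref{eq:compress} give
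\begin{equation}\label{eq:window}
\|\Pi_\alpha X\Pi_\alpha\|\le Cm^{-1/2}+o(1),
\end{equation}
with $C$ independent of $m$. By (F1), the same bound holds with $X$ replaced by $V$, $W$ or $VW$ for a Pauli pair.

Let $K_\nu$ be an orthonormal basis of the block-diagonal Hermitian matrices for the inner product $\sum_\alpha n_\alpha\Tr(P_\alpha KK')$. Let $L_\nu$ be the derivative along the curve $Oe^{i\theta K_\nu}$. By \eqref{eq:score}, $L_\nu\Psi=N\Tr(K_\nu\,i[\Lambda,O^*XO])$. Therefore
\[
b(O):=\sum_\nu(L_\nu\Psi)K_\nu=\sum_\alpha\frac N{n_\alpha}\,i\,[\Lambda,P_\alpha O^*XOP_\alpha].
\]
Each commutator is bounded by the width of its window times \eqref{eq:window}. All moments of $\|H\|$ and $\|X\|$ are bounded, so we may take expectations:
\begin{equation}\label{eq:drift}
\limsup_{N\to\infty}\E\|b\|\le Cm\cdot m^{-2/3}\cdot m^{-1/2}=Cm^{-1/6}.
\end{equation}

Keeping $\Lambda$ fixed, we solve two Stratonovich equations driven by the same independent Brownian motions $w_\nu$:
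\begin{align*}
dO_\theta&=iO_\theta\Big(\sqrt2\sum_\nu K_\nu\circ dw_\nu-b(O_\theta)\,d\theta\Big),& O_0&=O,\\
dR_\theta&=iR_\theta\,\sqrt2\sum_\nu K_\nu\circ dw_\nu,& R_0&=1 .
\end{align*}
The first process has generator $\sum_\nu[L_\nu^2-(L_\nu\Psi)L_\nu]$. This is symmetric for the conditional law of $O$, so the process is stationary. The second is Brownian motion on $\mathbb G$, and is independent of $(\Lambda,O)$. The noise cancels in the product:
\[
d(O_\theta R_\theta^*)=-iO_\theta\,b(O_\theta)R_\theta^*\,d\theta .
\]
Consequently $\E\|O_\theta-OR_\theta\|\le\theta\,\E\|b\|$.

It remains to replace $R_\theta$ by a Haar element. In each block both laws are invariant under conjugation. We couple them, independently of $(\Lambda,O)$, by using the same eigenvectors and ordering the eigenangles in $[0,2\pi)$. Weak convergence to the uniform law implies uniform convergence of quantiles. By (F5), there is thus a $\theta$, depending only on $\epsilon$, for which $\limsup_N\E\|R_\theta-R\|\le\epsilon/3$ for every fixed $m$. Take $O'=O_\theta$, and choose $m$ so large that $C\theta m^{-1/6}\le\epsilon/3$.
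\end{proof}

For a unitarily invariant ensemble the symmetry is exact with $m=1$, and the argument of Appendix~\ref{app:thermal} gives a rate.

\begin{proposition}\label{prop:inv}
Let $H$ be drawn from any unitarily invariant ensemble, and let the $A_j$ be deterministic with $\|A_j\|\le1$. With probability at least $1-e^{-N}$, for all $\beta\ge0$ and all real times,
\[
|G_\beta-G_\beta^{\rm sp}|\le C_k\,(\Tr\rho_\beta^2)^{1/2}.
\]
\end{proposition}

\section{Breakdown at Exponentially Late Times}\label{sec:break}

We now prove the converse parts of the three theorems.

\subsection{Failure of the Planar Values}

Every spectrum has a partial recurrence before time $T=e^{cN}$. To see this, expand $|z(t)|^{2l}$, for an integer $l\le N/2$, and integrate against the Fej\'er weight. All terms are nonnegative. Keep those in which the two $l$-tuples of indices are orderings of the same $l$-element set. This gives
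\[
\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)|z(t)|^{2l}\,dt\ \ge\ \frac{l!\,N!}{N^{2l}(N-l)!}\ \ge\ \Big(\frac l{2eN}\Big)^l .
\]
Take $l=\lceil\kappa N\rceil$, with $\kappa>0$ so small that $\kappa<1/2$ and $\kappa\log(2e/\kappa)<c$. The interval $|t|\le N$ contributes at most $2N/T$, which is negligible. For large $N$ there is therefore a time $t_*\in[N,T]$ with $|z(t_*)|^2\ge\kappa/6$.

For a Pauli pair, the convergence part of Theorem~\ref{thm:time} gives $C_0(t_*)=1-|z(t_*)|^4+o(1)$. The planar value tends to $1$. This proves the converse in Theorem~\ref{thm:temp}.

For Theorem~\ref{thm:norm}, consider
\[
p=\frac1n\sum_{j=1}^nU_t^{\,j}\,VU_tV\,U_t^{-j}.
\]
Its norm is at least $|\tr p|=|z(t)|$. As $t\to\infty$, $e^{-ist}$ converges strongly to a Haar unitary, and in this limit the $n$ summands are free Haar unitaries. Their average has norm at most $2/\sqrt n$ \cite{AO}. By (F1), the planar norm at $t_*$ is at most $2/\sqrt n+o(1)$. For large $n$ this is smaller than $\sqrt{\kappa/6}$.

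\subsection{Failure of the Spectral Value at Low Temperature}

Let $\beta\ge cN^{2/3}$, and write $\rho=\sum_i\pi_i\psi_i\psi_i^*$ in the eigenbasis. We first show that a bounded number of states carry most of the weight. Put $\xi_i=N^{2/3}(\lambda_i+2)$. Apply (F3) and Markov's inequality at dyadic values of $u$. With probability at least $1/2$, this gives $|\xi_1|\le C$ and $\#\{i:|\xi_i|\le u\}\le Cu^2$ for all $u\ge1$. Since $\pi_i\le e^{-c(\xi_i-\xi_1)}$, there is a fixed $r$ such that, on this event,
\begin{equation}\label{eq:tail}
\sum_{i>r}\pi_i\le1/10 .
\end{equation}

The eigenvalues have a joint density, so they are almost surely rationally independent. By Kronecker's theorem, the matrices $U_t$ are dense among the unitaries $D$ that commute with $H$. For a Pauli pair, Eq.~\eqref{eq:F} then gives $\sup_t|\mathcal F_\beta-\mathcal F_\beta^{\rm sp}|=\sup_D|f(D)|$, where
\[
f(D)=\Tr(\rho\,DVD^*W\,DVD^*W)-\Tr(\rho D)\,(\tr D)(\tr D^*)^2 .
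\]
Let $D_\theta=\sum_je^{i\theta\sigma_j}\psi_j\psi_j^*$, with signs $\sigma_j=\pm1$. Using $WVW=V$ and $VWV=W$, we find
\[
\frac{d}{d\theta}f(D_\theta)\Big|_{\theta=0}=i\sum_j\sigma_jq_j,\qquad
q_j=\frac1N+\psi_j^*B\psi_j,\qquad B=VW\rho\,VW-V\rho V-W\rho W .
\]
The function $f(D_\theta)$ is a trigonometric polynomial of degree at most $4$. Bernstein's inequality, with $\sigma_j$ the sign of $q_j$, yields
\begin{equation}\label{eq:S}
\sup_t|\mathcal F_\beta-\mathcal F^{\rm sp}_\beta|\ge\tfrac14S(O),\qquad S(O):=\sum_j|q_j| .
\end{equation}

At fixed $\Lambda$, the function $S$ is $12$-Lipschitz in operator norm. By Proposition~\ref{prop:couple}, it suffices to bound $\E S(OR)$ below by a positive constant independent of $m$.

The Gibbs weight outside the first block tends to zero. We discard it, which changes $S$ by $o(1)$. Given $(\Lambda,O)$, the matrix $B$ then depends only on the first block of $R$. Condition on that block as well. For $j$ in a block $\alpha\ge2$, the vector $\psi_j$ is uniform on the unit sphere in the range of $\Pi_\alpha$.

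Let $B_\alpha$ be the compression of $B$ to this range, and $B_\alpha^\circ$ its traceless part. Write $\psi_j=g/|g|$ with $g$ a standard complex Gaussian vector. The variable $g^*B_\alpha^\circ g$ has variance $\|B^\circ_\alpha\|_2^2$ and fourth moment at most $C\|B_\alpha^\circ\|_2^4$. Its mean absolute value is therefore at least $c_0\|B_\alpha^\circ\|_2$, with $c_0>0$ absolute. Since $|g|$ is independent of $\psi_j$, the conditional expectations satisfy
\[
\E|q_j|\ge\tfrac12\E|q_j-\E q_j|\ge\frac{c_0\|B^\circ_\alpha\|_2}{2n_\alpha}.
\]
Also $\|B_\alpha-B_\alpha^\circ\|_2\le3n_\alpha^{-1/2}$. The conditional mean of $S$ is thus at least $\frac{c_0}2\sum_{\alpha\ge2}\|B_\alpha\|_2-o(1)$.

On the event \eqref{eq:tail}, $B=B'+B''$ with $\mathrm{rank}\,B'\le3r$ and $\|B''\|_1\le3/10$. Splitting the trace along the range of $B'_\alpha$ gives
\[
|\Tr B_\alpha|\le\sqrt{3r}\,\|B_\alpha\|_2+\|B_\alpha''\|_1 .
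\]
Now $\Tr B=-1+o(1)$, while $|\Tr B_1|\le C/m+o(1)$ by \eqref{eq:window} applied to $V$, $W$ and $VW$. Since $\sum_\alpha\|B''_\alpha\|_1\le\|B''\|_1$,
\[
\sum_{\alpha\ge2}\|B_\alpha\|_2\ge(3r)^{-1/2}\big(7/10-C/m-o(1)\big).
\]
This is bounded below uniformly in large $m$, which proves the converse in Theorem~\ref{thm:time}.

\appendix

\section{Results Used from the Literature}\label{app:facts}

(F1) $H$ is asymptotically semicircular and free from bounded deterministic matrices (Ref.~\cite{AGZ}, Theorem 5.4.5). If $A\to a$ strongly, then $(H,A)\to(s,a)$ strongly, almost surely, with $s$ free from $a$ \cite{Male,BC}. Strong convergence is preserved by taking the reduced free product with a fixed family \cite{Sk}.

(F2) Let $s,s'$ be free standard semicircular elements, and let $\sigma^2=\E y_\mu^2$. For every polynomial $p$,
\[
\|p(H,X)\|\le\|p(s,\sigma s')\|+o(1).
\]
Since $H$ and $X$ are dependent, we explain how this follows from published results. By the Bai--Yin theorem \cite{BY}, truncating and recentering $x_\mu$ and $y_\mu$ at a high level changes both matrices by an arbitrarily small amount in norm. We may thus assume bounded entries, with a covariance arbitrarily close to the original one.

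For fixed Hermitian matrices $c_i$, the pencil $c_0\otimes1+c_1\otimes H+c_2\otimes X$ is a constant plus a sum of independent centered matrices of norm $O(N^{-1/2})$. Its matrix variance is $O(1)$, and each matrix element between unit vectors has variance $O(1/N)$. By the spectrum universality theorem of Ref.~\cite{BvH}, its spectrum is within Hausdorff distance $O(N^{-1/6}\log N)$ of that of the Gaussian pencil with the same covariance, outside events of summable probability. That pencil is built from two independent GUE matrices. The strong convergence theorem and the linearization principle of Ref.~\cite{HT} now give the claim.

(F3) Let $\gamma_i$ be the $i/N$ quantile of $\varrho$. For every $\epsilon>0$ and large $N$, $\E\sum_i(\lambda_i-\gamma_i)^2\le N^{-1+\epsilon}$. For fixed $r$, $N^{2/3}(\lambda_r+2)$ is tight. These statements follow from rigidity and edge universality \cite{EYY}. Moreover,
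\[
\E\,\#\{i:|\lambda_i+2|\le uN^{-2/3}\}\le Cu^{3/2}\qquad(u\ge1).
\]
This follows from Ref.~\cite{CMS}, by which the Stieltjes transform at $-2+i\eta$, for $N^{-2/3}\le\eta\le1$, differs from that of $\varrho$ by at most $C/(N\eta)$ in mean absolute value.

(F4) If $f:\mathbb G\to\mathbb C$ is $L$-Lipschitz for $\|\cdot\|_2$ and $R$ is Haar distributed, then
\[
\mathbb P(|f(R)-\E f(R)|>u)\le4e^{-cNu^2/(mL^2)}.
\]
This is the tensorized logarithmic Sobolev inequality of Ref.~\cite{MM}.

(F5) Consider Brownian motion on $U(n)$ for the metric $n\Tr(KK')$, at a fixed time. Its empirical spectral measure converges as $n\to\infty$ to a deterministic law. That law tends to the uniform law as the time tends to infinity \cite{Biane}.

(F6) If $\mu$ is log-concave and $\nu$ has finite second moments, then $\mathrm{Ent}(\nu|\mu)\le W_2(\nu,\mu)\sqrt{\mathcal I(\nu|\mu)}$. Here $W_2$ is the Wasserstein distance and $\mathcal I$ is the relative Fisher information. This is the HWI inequality \cite{OV,AGS}.

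(F7) Unital completely positive maps that preserve faithful traces have a reduced free product. It is unital and completely positive, hence contractive, and it acts letter by letter on alternating products of centered elements \cite{BD}.

We also use a standard compression bound, whose proof goes back to Powers \cite{Powers}. Let $s$ be free from an algebra $\mathcal A$. Let $w$ be an alternating product of centered elements of $\mathcal A$ and centered functions of $s$, beginning and ending in $\mathcal A$. Then every spectral projection $e$ of $s$ satisfies
\begin{equation}\label{eq:compress}
\|ewe\|\le2\|w\|\sqrt{\phi(e)}.
\end{equation}
Indeed, in the free product Hilbert space let $Z$ project onto the span of the vacuum and the words beginning in $\mathcal A$. Then $ZeZ=\phi(e)Z$ and $(1-Z)w(1-Z)=0$, which imply \eqref{eq:compress}.

\section{Details of the Eigenvalue Estimate}

\begin{lemma}\label{lem:z}
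If $T_N\ge1$ and $\log T_N=o(N)$, then $\sup_{|t|\le T_N}|z(t)-\varphi(t)|\to0$.
\end{lemma}

\begin{proof}
Let $\nu$ and $\mu$ be the laws of the ordered eigenvalues of $H$ and of the GUE. Fix $\delta>0$. Let $\mathcal E$ be the event that $\max_i|\lambda_i|\le3$ and the supremum exceeds $\delta$. Since $\|H\|\to2$, it suffices to show that $\nu(\mathcal E)\to0$.

We begin with the GUE. Let $h_0,\dots,h_{N-1}$ be its orthonormal Hermite functions, and let $\varrho_N=N^{-1}\sum_jh_j^2$. Then $\varrho_N\to\varrho$ pointwise in the bulk, and hence in $L^1$. For bounded real $g$, Andr\'eief's identity and the arithmetic--geometric mean inequality give
\[
\E_\mu e^{\sum_ig(\lambda_i)}=\det\Big[\int e^gh_jh_l\Big]_{j,l}\le\Big(\int e^g\varrho_N\Big)^N .
\]
Hoeffding's bound therefore holds as it would for $N$ independent samples of $\varrho_N$. Apply it to $\cos tx$ and $\sin tx$, for $t$ in a grid of spacing $\delta/20$. On $\mathcal E$ both $z$ and $\varphi$ are $3$-Lipschitz. The grid has $e^{o(N)}$ points, so $\mu(\mathcal E)\le e^{-c_\delta N}$ for large $N$. By the entropy inequality
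\[
\nu(\mathcal E)\le\frac{\mathrm{Ent}(\nu|\mu)+\log2}{\log(1/\mu(\mathcal E))},
\]
it remains to prove that $\mathrm{Ent}(\nu|\mu)=o(N)$.

The density $d\nu/d\mu$ is the Haar average of $e^{-\Psi(O\Lambda O^*)}$. Let $\hat X=O^*XO$. By \eqref{eq:score} and Jensen's inequality, $\mathcal I(\nu|\mu)\le N^2\sum_i\E\hat X_{ii}^2$. Positivity of the Fej\'er kernel gives, for any $\tau>0$,
\begin{equation}\label{eq:fejer}
\frac1N\sum_i\hat X_{ii}^2\le\frac1\tau\int_{-\tau}^\tau\Big(1-\frac{|t|}\tau\Big)\tr[X(t)X]\,dt .
\end{equation}
To evaluate the integrand, put $X^{(\mu)}=X-N^{-1/2}y_\mu E_\mu$. Then
\[
\tr[X(t)X]=N^{-3/2}\sum_\mu y_\mu\Tr(E_\mu U_tX^{(\mu)}U_{-t})+N^{-2}\sum_\mu y_\mu^2\Tr(E_\mu U_tE_\mu U_{-t}).
\]
In the first sum, expand each trace in $x_\mu$ about zero. The constant and linear terms have zero mean, because $\E y_\mu=\E x_\mu y_\mu=0$. By Duhamel's formula the remainder is at most $Ct^2x_\mu^2\|X^{(\mu)}\|/N$.

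In the second sum, setting $x_\mu$ to zero changes the trace by at most $C|tx_\mu|N^{-1/2}$. We may therefore replace $y_\mu^2$ by $\sigma^2$, at a mean cost $O(|t|N^{-1/2})$ per term. Since $\sum_\mu E_\mu ME_\mu=(\Tr M)1$ for every $M$, we obtain
\[
\E\tr[X(t)X]=\sigma^2\,\E|z(t)|^2+O\big((1+t^2)N^{-1/2}\big).
\]
By (F3), $\E|z(t)-\varphi(t)|^2\le Ct^2N^{-2+\epsilon}$, and $\varphi$ is square integrable. Taking $\tau=N^{1/6}$ in \eqref{eq:fejer} gives $\mathcal I(\nu|\mu)\le CN^{3-1/6}$.

Finally, (F3) for both ensembles gives $W_2(\nu,\mu)\le N^{-1/2+\epsilon}$. The measure $\mu$ is log-concave. By (F6), $\mathrm{Ent}(\nu|\mu)\le CN^{11/12+\epsilon}$, which is $o(N)$ for small $\epsilon$.
\end{proof}

\section{Details of the Thermal Calculation}\label{app:thermal}

Let $D_1,\dots,D_k$ be diagonal, with $\|D_j\|\le1$ for $j\ge2$. Define
\[
\Delta(O;D)=\Tr(OD_1O^*A_1\cdots OD_kO^*A_k)-N\mathcal M(D;A).
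\]
This equals $G_\beta-G_\beta^{\rm sp}$ when $D_1$ is the diagonal form of $\rho_\beta U_{t_1-t_k}$ and $D_j=e^{-i(t_j-t_{j-1})\Lambda}$ for $j\ge2$. In that case $\|D_1\|_1=1$ and $\|D_1\|_2^2=\Tr\rho_\beta^2$. Changing one unitary factor at a time gives
\begin{equation}\label{eq:lip}
|\Delta(O;D)-\Delta(O';D)|\le2k\min\big\{\|D_1\|_1\|O-O'\|,\ \|D_1\|_2\|O-O'\|_2\big\}.
\end{equation}
By the first bound and Proposition~\ref{prop:couple}, it suffices to study $\Delta(OR;D)$ for each fixed $m$.

\subsection{The Average over Block Rotations}

We claim that there is an $\epsilon_N(O)\to0$, independent of $D$, such that
\begin{equation}\label{eq:mean}
|\E_R\Delta(OR;D)|\le\epsilon_N(O)\|D_1\|_1 .
\end{equation}
Apply the Weingarten formula \cite{Collins,NS} in each block. The mean of the trace becomes a sum over block labels $\alpha_1,\dots,\alpha_k$ and label-preserving permutations $\pi,\pi'\in S_k$. Each term has the form
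\[
\mathrm{Wg}\cdot\Tr_\pi[P_{\alpha_j}D_j]\cdot\Tr_{\pi'^{-1}\gamma}[\Pi_{\alpha_j}A_j],\qquad
\mathrm{Wg}=O\big(N^{-2k+\#(\pi^{-1}\pi')}\big).
\]
Here $\gamma$ is the full cycle, $\#$ counts cycles, and $\Tr_\pi$ is the product of traces over the cycles of $\pi$. We have
\[
|\Tr_\pi[P_{\alpha_j}D_j]|\le\|D_1\|_1N^{\#\pi-1},\qquad \#\pi+\#(\pi^{-1}\pi')+\#(\pi'^{-1}\gamma)\le2k+1 .
\]
The mean is therefore a polynomial of bounded degree in finitely many normalized traces of words in the $\Pi_\alpha$ and $A_j$. Its coefficients do not depend on $O$, and are at most $C_{k,m}\|D_1\|_1$.

For $m=1$, the leading terms of this expansion sum to $N\mathcal M(D;A)$, and the corrections are smaller by $N^{-2}$ \cite{Collins,NS}. Thus a Haar unitary $\Omega\in U(N)$ satisfies
\begin{equation}\label{eq:haar}
|\E\Delta(\Omega;D)|\le C_kN^{-2}\|D_1\|_1 .
\end{equation}

For general $m$, take $\Omega$ to be the eigenbasis of an independent GUE matrix. Each $\Pi_\alpha$ is approximated by a fixed polynomial in $H$, in the normalized Hilbert--Schmidt norm. By (F1), the normalized traces above change by $o(1)$ when $O$ is replaced by $\Omega$. If the moments of $A$ do not converge, this follows by passing to subsequences. Now average over $\Omega$. Since $\Omega R$ is Haar distributed, \eqref{eq:haar} gives \eqref{eq:mean}.

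\subsection{Uniformity in Time and Temperature}

Put $\Delta^\circ(D)=\Delta(OR;D)-\E_R\Delta(OR;D)$. By \eqref{eq:lip} and (F4),
\begin{equation}\label{eq:conc}
\mathbb P_R\big(|\Delta^\circ(D)|>u\|D_1\|_2\big)\le4e^{-c_{k,m}Nu^2}.
\end{equation}

\begin{proof}[Convergence in Theorem~\ref{thm:time}, and proof of Proposition~\ref{prop:inv}]
The form $\Delta^\circ$ is multilinear in $D$. Each of the balls $\|D_1\|_2\le1$ and $\|D_j\|\le1$ has a $1/(2k)$-net, in its own norm, with at most $(1+4k)^{2N}$ points. The supremum of $|\Delta^\circ|$ over the balls is at most twice its maximum over the nets. Apply \eqref{eq:conc} with a large constant $u$. With probability at least $1-e^{-N}$, we get $|\Delta^\circ(D)|\le C_{k,m}\|D_1\|_2$ for all $D$. For $m=1$, this and \eqref{eq:haar} prove Proposition~\ref{prop:inv}.

For the Wigner matrix, \eqref{eq:mean} leaves only the purity to be estimated. For $\beta\le\beta_N$ and any fixed $r$,
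\[
\Tr\rho_\beta^2\le\|\rho_\beta\|\le r^{-1}e^{\beta_N(\lambda_r-\lambda_1)}=r^{-1}+o(1)
\]
by (F3). Since $r$ is arbitrary, the purity tends to zero uniformly.
\end{proof}

\begin{proof}[Convergence in Theorem~\ref{thm:temp}]
Condition on $(\Lambda,O)$ with $\|\Lambda\|\le3$. Apply \eqref{eq:conc} with $\rho_\beta$ replaced by each of the $N$ eigenprojections, and with the times in a grid of spacing $1/N$. There are $e^{o(N)}$ cases, and $\Delta$ is $C_k$-Lipschitz in the times. With \eqref{eq:mean}, this shows that $\Delta\to0$ uniformly over the eigenstates and over $|t_j|\le T_N$. Since $\Delta$ is linear in the state, $G_\beta-G_\beta^{\rm sp}\to0$ uniformly in $\beta\in[0,\infty]$ as well.

It remains to compare each product \eqref{eq:products} with its planar form. First, $z_\beta(u)-\varphi_\beta(u)\to0$ uniformly in $\beta\in[0,\infty]$ and in bounded $u$. For bounded $\beta$, this follows from the semicircle law and $\|H\|\to2$. For large $\beta$, both Gibbs measures concentrate near $-2$. Indeed $\lambda_1\to-2$, and with probability tending to one the weight above $-2+2\eta$ is at most $C_\eta e^{-\beta\eta}$ for all $\beta$.

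Now fix $L$. If $|u_i|\le L$ for all $i\ge2$, then $|u_1|\le kL$, and the two products differ by $o(1)$. Otherwise, Lemma~\ref{lem:z} on the range $2kT_N$ shows that both are $O(L^{-3/2})+o(1)$. Let $L\to\infty$.
\end{proof}

\section{Details of the Operator-Norm Calculation}\label{app:norm}

Strong convergence passes at once to continuous functions of $H$. The projections $\Pi_\alpha$ are not continuous functions of $H$, so we treat them first.

\begin{lemma}\label{lem:cut}
Suppose that deterministic matrices $(H,A)$ converge strongly to $(s,a)$, with $s$ standard semicircular and free from $a$. Partition the ordered eigenvectors of $H$ into $m$ consecutive groups, with projections $\Pi_\alpha$ such that $\tr\Pi_\alpha\to\kappa_\alpha>0$. Then $(\Pi,A)$ converges strongly to the generators of the reduced free product $\mathbb C^m*\mathcal A$. Here $\mathbb C^m$ has weights $\kappa_\alpha$, and $\mathcal A=C^*(1,a)$.
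\end{lemma}

\begin{proof}
Traces converge by approximation in the normalized Hilbert--Schmidt norm. This also gives the lower bound on norms.

For the upper bound, take the algebra of bounded matrix sequences modulo those whose norms tend to zero. Represent it faithfully on a Hilbert space. Write $h,a,q_\alpha$ for the classes of $H,A,\Pi_\alpha$. The algebra $\mathcal B=C^*(1,h,a)$ is the reduced free product $C[-2,2]*\mathcal A$. Let $-2=c_0<\dots<c_m=2$ cut the semicircle into masses $\kappa_\alpha$. The $q_\alpha$ commute with $h$ and sum to one. On the range of $q_\alpha$ we have $c_{\alpha-1}\le h\le c_\alpha$.

Thus $h$ determines the $q_\alpha$ except on its eigenspaces at the interior cuts. The eigenspace at $c_\alpha$ splits into a part under $q_\alpha$ and a part under $q_{\alpha+1}$. Let $\mathcal E_-$ be the sum of the former parts, and $\mathcal E_+$ the sum of the latter.

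We claim that $\mathcal B\mathcal E_+\perp\mathcal E_-$. Functions of $h$ preserve these two orthogonal spaces. It therefore suffices to check the words $w$ that appear in \eqref{eq:compress}. Let $0\le g\le1$ be continuous and equal to $1$ at the cuts. For $\zeta_\pm\in\mathcal E_\pm$,
\[
\langle\zeta_-,w\zeta_+\rangle=\langle\zeta_-,g(h)\,w\,g(h)\zeta_+\rangle .
\]
By \eqref{eq:compress}, this tends to zero as the support of $g$ shrinks. The claim follows.

The closure $\mathcal H_+$ of $\mathcal B\mathcal E_+$ reduces $\mathcal B$. On $\mathcal H_+$ we have $q_\alpha=1_{[c_{\alpha-1},c_\alpha)}(h)$. On its complement we have $q_\alpha=1_{(c_{\alpha-1},c_\alpha]}(h)$. In both cases $\pm2$ are assigned to the outer intervals.

Fix one of these two subspaces. Choose continuous partitions of unity $f_\alpha^{(n)}\ge0$ that converge pointwise to its indicators and satisfy $\int f_\alpha^{(n)}\varrho=\kappa_\alpha$. To construct them, interpolate on the appropriate side of each cut, and correct the masses with bumps of vanishing height. They define unital, completely positive, trace-preserving maps $\theta_n:\mathbb C^m\to C[-2,2]$.

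Expand a polynomial $p$ in alternating centered words. By (F7), $(\theta_n*\mathrm{id})(p)\in\mathcal B$ has norm at most $\|p\|_{\mathbb C^m*\mathcal A}$. On the chosen subspace it converges to $p(q,a)$ in the strong operator topology, word by word. Hence
\[
\limsup_N\|p(\Pi,A)\|=\|p(q,a)\|\le\|p\|_{\mathbb C^m*\mathcal A}.\qedhere
\]
\end{proof}

Call a deterministic sequence of unitaries $O$ \emph{good} if $((OP_\alpha O^*)_\alpha,A)$ has the strong limit of Lemma~\ref{lem:cut}, with weights $1/m$.

\begin{lemma}\label{lem:sub}
Let $O$ be good. Split the $P_\alpha$ into a fixed number of coordinate projections $Q_j$, whose normalized traces have positive limits. Then $((ORQ_jR^*O^*)_j,A)$ converges strongly, and the limiting projections are free from $a$.
\end{lemma}

\begin{proof}
We first show that a strong limit exists and is the same for all good $O$. Suppose that a strongly convergent family contains a projection $\Pi$ with $\tr\Pi\to\kappa$. Let $Y$ be an independent, uniformly random projection with $\tr Y\to\kappa'\in(0,\kappa)$. We may realize $Y$ as a spectral projection of a GUE matrix. By (F1) and Lemma~\ref{lem:cut}, the enlarged family converges strongly, with $Y$ free from the rest in the limit.

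The spectrum of a product of two free projections \cite{VDN} then gives
\[
Y\Pi Y\ge(d-o(1))Y,\qquad d=\big(\sqrt{\kappa(1-\kappa')}-\sqrt{\kappa'(1-\kappa)}\big)^2>0 .
\]
For large $N$, the support projection of $\Pi Y\Pi$ is thus a fixed continuous function of $\Pi Y\Pi$, and it has the rank of $Y$. By invariance, it is a uniformly random subprojection of $\Pi$ of that rank. We may adjoin it to the family and repeat the construction on the remainder of $\Pi$.

Doing this in every block produces projections with the joint law of the $ORQ_jR^*O^*$. Their strong limit with $A$ depends only on the limit of $((OP_\alpha O^*)_\alpha,A)$ and on the limiting ranks.

To identify the limit, replace $O$ by the eigenbasis $\Omega$ of a GUE matrix. This is almost surely good, by (F1) and Lemma~\ref{lem:cut}. Since $\Omega R$ is Haar distributed, the $\Omega RQ_jR^*\Omega^*$ have the law of consecutive spectral projections of a GUE matrix. Lemma~\ref{lem:cut} shows that their limit is free from $a$.
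\end{proof}

\begin{proof}[Convergence in Theorem~\ref{thm:norm}]
For $t=(t_1,\dots,t_k)$, define
\[
D_t=(\Lambda,e^{-it_1\Lambda},\dots,e^{-it_k\Lambda}),\qquad d_t=(s,e^{-it_1s},\dots,e^{-it_ks}),\qquad
n_t(R)=\|p(ORD_tR^*O^*,A)\| .
\]
By Proposition~\ref{prop:couple}, it suffices to compare $n_t(R)$ with $\|p(d_t,a)\|$ for each fixed $m$. When $\|\Lambda\|\le3$, the function $n_t(R)$ is Lipschitz in $R$ and in $t$, with constants independent of $N$. Apply (F4) on a grid of $e^{o(N)}$ times with spacing $1/N$. This gives $\sup_t|n_t(R)-\E_Rn_t|\to0$.

It remains to treat $\E_Rn_t$. Every subsequence has a further subsequence along which, almost surely, $(H,A)$ converges strongly and Lemma~\ref{lem:z} holds on the range $NT_N$. Fix such a realization. Then $O$ is good, by Lemma~\ref{lem:cut}. We must show that every sequence $t=t^{(N)}$ with $|t_j|\le T_N$ has a subsequence along which
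\begin{equation}\label{eq:goal}
\E_Rn_t-\|p(d_t,a)\|\to0 .
\end{equation}

Choose the subsequence so that, for each $n\in\mathbb Z^k$, either $|n\cdot t|\to\infty$ or $n\cdot t$ converges. The vectors of the second kind form a subgroup $L$. Their limits are additive, so they equal $n\cdot t^\infty$ for some $t^\infty\in\mathbb R^k$. Define
\[
\Sigma_0=\{\omega\in\mathbb T^k:\omega^n=1\text{ for all }n\in L\},\qquad \Sigma_x=e^{-it^\infty x}\Sigma_0 .
\]
Let $\mu_\infty$ be the law of $(x,\omega)$ when $x$ has density $\varrho$ and $\omega$ is uniform on $\Sigma_x$.

The empirical measure of the points $(\lambda_i,e^{-it\lambda_i})$ has Fourier coefficients $z(u+n\cdot t)$. By Lemma~\ref{lem:z}, they converge to $\varphi(u+n\cdot t^\infty)$ if $n\in L$, and to zero otherwise. The empirical measure therefore converges weakly to $\mu_\infty$.

There are also no outliers. Any limit point $(x,\omega)$ of points from block $\alpha$ has $x\in I_\alpha$ and $\omega\in\Sigma_x$. It thus lies in the support of the restriction of $\mu_\infty$ to $x\in I_\alpha$.

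The same two observations show that $d_t$ converges strongly to the coordinate functions $d$ on the support of $\mu_\infty$. By (F1), $\|p(d_t,a)\|\to\|p(d,a)\|$, with $d$ free from $a$.

Fix $\delta>0$. For each block, choose a finite $\delta$-dense subset of the corresponding support. Move every point of the block to a nearest element of this set. We obtain a diagonal family $\tilde D$ within $2\delta$ of $D_t$ in norm, for large $N$. Each chosen element lies in the support, so it receives a positive fraction of the indices.

Pass to a subsequence along which these fractions converge, and along which the joint empirical measure of $(D_t,\tilde D)$ converges. Call the limit $(d,\tilde d)$, so that $\tilde d$ is within $2\delta$ of $d$ in norm. Lemma~\ref{lem:sub} gives
\[
\E_R\|p(OR\tilde DR^*O^*,A)\|\to\|p(\tilde d,a)\| .
\]
The difference in \eqref{eq:goal} is therefore at most $C_p\delta+o(1)$. Letting $\delta\to0$ along a diagonal subsequence proves \eqref{eq:goal}.
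\end{proof}

\end{document}
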